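# Optimal Trade-offs between Re-identification Risks and Utility in the Local Privacy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** PIE (Personal Information Entropy) privacy limits the mutual information between a user's identity and her obfuscated data. Murakami and Takahashi, who introduced it, bounded the PIE of randomized response and local hashing and derived the resulting error in distribution estimation. We solve the underlying optimization problem over all local mechanisms. For every number of users, alphabet size and privacy budget, and for Sibson information of every order from one to infinity, we find the exact minimum $l_2$ loss of unbiased estimation. It is attained by sampled randomized response, which becomes plain sampling above an explicit critical order. For the original PIE, biased estimators are asymptotically no better, uniformly in the alphabet size. We also improve two earlier guarantees by unbounded factors, with asymptotically matching lower bounds. The loss for a symbol of small frequency $p$ is governed by $\ln(1/p)$ instead of the logarithm of the population or alphabet size. The cost of releasing many data per user stops growing once they suffice to identify her.

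**Keywords.** distribution estimation, local privacy model, optimal mechanism, re-identification, Sibson information

## 1 Introduction

A collector who only needs a histogram can accept reports that carry no user ID. The remaining risk is that a report is traced back to its sender. Murakami and Takahashi [1] measure this risk by the *PIE*, the mutual information $I(U;Y)$ between the user $U$ and her report $Y$. A mechanism is $\alpha$-PIE private if the PIE is at most $\alpha$ for every joint distribution of users and personal data.

Suppose that there are $n$ users and $k$ possible values, and put $m=\min\{n,k\}$. The main theorems of [1] concern the RR (Randomized Response) and the GLH (General Local Hashing). If the mechanism keeps its input, or the hash of its input, with probability $\theta$ and otherwise replaces it by uniform noise, then

$$I(U;Y)\le\theta\ln m. \tag{1}$$

For $t$ data per user, the bound is multiplied by $t$. When the right side of (1) is held at $\alpha$, the squared error of the GLH for a symbol of frequency $p$ decreases with the hash size $g$, and its limit is

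$$\frac pn\Big(\frac{\ln m}{\alpha}-1\Big). \tag{2}$$

These results do not say whether another mechanism does better. The conclusion of [1] also asks how the bounds change when mutual information is replaced by Sibson information of higher order.

**Our Contributions.** We answer both questions.

**1) The Optimal Mechanism.** For all $n$, $k$, $\alpha$ and every order $\rho\in[1,\infty]$, we determine the smallest total $l_2$ loss of unbiased estimation over all mechanisms (Theorem 7, the main result). In an optimal mechanism, a random fraction of the users run the RR and the others send nothing. The proof rests on a sharp inequality for entropies and norms averaged over subsets of the alphabet (Theorem 6). Along the way, we replace (1) by exact formulas at every order (Theorem 4).

**2) Biased Estimators.** For $\rho=1$, the same value is asymptotically minimax over all estimators, however $k$ grows with $n$. For fixed $k$, this holds at every order (Theorem 8).

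**3) The Loss for a Single Symbol.** For $1/m\ll p\ll1$, the optimal loss is asymptotic to $p\ln(1/p)/(n\alpha)$ (Theorem 9). This improves (2) by the factor $\ln m/\ln(1/p)$, and a finite hash size attains it.

**4) Optimal Composition.** We find the least PIE needed for $t$ data per user. The answer is exact if $k^t\le n$, and is otherwise sharp up to a factor $1+o(1)$ that depends only on $n$ (Theorem 10). For $n\le k$, it is smaller than the guarantee of [1] by a factor of at least $t$.

**Remark.** All results concern non-interactive protocols in which every user runs the same mechanism, as in [1]. Contributions 3 and 4 are for $\rho=1$ and unbiased estimators.

**Basic Notations.** Information is measured in nats unless stated otherwise, and $n,k\ge2$. Let $\phi(z)=z\ln z$, with $\phi(0)=0$. Let $d(\mu\|\nu)$ be the KL divergence between Bernoulli distributions. We write $\mathbf e_x$ for a standard basis vector, $\mathbf u$ for the uniform probability vector, and $\|\cdot\|$ for the Euclidean norm. The mean and variance of a vector are those of a uniformly chosen coordinate.

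## 2 Related Work

### 2.1 Privacy Metrics

**PIE and Its Relatives.** For $n\ge k$, PIE privacy is a bound on channel capacity, which is the local form of mutual information DP (Differential Privacy) [8]. For $n<k$, as in the location data of [1], it is weaker, because at most $n$ inputs compete at a time. Sibson information [19] interpolates between mutual information and maximal leakage [14]. Arcolezi *et al.* [2] study the re-identification of multi-attribute reports experimentally.

**Contraction Bounds.** The bound (1) comes from a data processing inequality. Sharp inequalities of this kind are known for LDP (Local DP) mechanisms [3] and for the RR [11]. They bound the leakage of given mechanisms and do not identify the best mechanism for a PIE budget.

### 2.2 Obfuscation Mechanisms

**RR.** The $\theta$-RR [15] outputs its input with probability $\theta$ and a uniform symbol otherwise. Its LDP parameter $\varepsilon$ satisfies $\theta=(e^\varepsilon-1)/(k+e^\varepsilon-1)$. The $(w,\theta)$-SRR (Sampled RR) runs the $\theta$-RR with probability $w$ and outputs $\bot$ otherwise. It appears in [18] as augmented RR.

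**GLH and UE.** The $(g,\theta)$-GLH [20] draws a hash function $h$ with $g$ values, applies the $g$-ary $\theta$-RR to $h(x)$, and releases the result together with $h$. We take $h$ uniform among all such functions. The $(\mu,\nu)$-UE (Unary Encoding) [20] releases one independent bit per symbol. The bit of the true symbol has mean $\mu$, and the others have mean $\nu$.

**Optimal Mechanisms.** Exact optima for distribution estimation are known under LDP [17, 21], and under maximal leakage with one-bit reports [16]. Barnes and Özgür [4] bound Fisher information linearly by mutual information, which yields lower bounds when $\rho=1$ and $n\ge k$.

The closest work is by Shvets [18]. He constrains the Rényi divergence between every two rows of the mechanism. He proves that the SRR is optimal for orders in $(1,2]$ and can fail to be optimal above two. Our proof of Theorem 7 has the same outline: normalize the columns, fix their second moment, and take an envelope. The constraint is different, and under ours the SRR is optimal at every order.

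### 2.3 Entropy Inequalities

At fixed mean and variance, separable entropy functionals are extremized by a vector with one large coordinate and all others equal. This is due to Harremoës and Topsøe [12] and Berry and Sanders [5], and it covers the extremal step of Theorem 6 when $n\ge k$. For $n<k$, our functional is an average over subsets and is not separable. We treat it with the three-variable deformation of the equal variable method [7]. Bristiel and Caputo [6] compare the order-one subset functional with the global entropy. We compare it with the variance, which leads to different extremizers.

## 3 Personal Information Entropy of Order $\rho$

### 3.1 Obfuscation/Estimation Framework

A mechanism $\mathbf Q$ maps a set $\mathcal X$ of size $k$ to a finite output set. The identity $U$ takes $n$ values, and $U\to X\to Y$ is a Markov chain with $Y\sim\mathbf Q(\cdot|X)$. For $1<\rho<\infty$, Sibson information is

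$$I_\rho(U;Y)=\frac{\rho}{\rho-1}\ln\sum_y\big(\mathbb E[\Pr(Y=y\mid U)^\rho]\big)^{1/\rho}.$$

Its limits are $I_1=I$ and the maximal leakage $I_\infty$.

**Definition 1 (PIE of order $\rho$).** *Let $\mathrm{PIE}_\rho(\mathbf Q)=\sup_{p_{U,X}}I_\rho(U;Y)$.*

The privacy notion of [1] is $\mathrm{PIE}_1(\mathbf Q)\le\alpha$.

In the estimation task, the users hold $X_1,\dots,X_n$, with empirical distribution $\mathbf p$, and apply $\mathbf Q$ independently. An estimator $\hat{\mathbf p}$ is any $\mathbb R^k$-valued function of the reports $Y_1,\dots,Y_n$. It is *unbiased* if its mean is $\mathbf p$ for every fixed dataset. Its *total loss* is the maximum of $\mathbb E\|\hat{\mathbf p}-\mathbf p\|^2$ over datasets.

### 3.2 Basic Properties

We first pass to a scale on which information is a sum over outputs. Put $\Gamma_1(\alpha)=\alpha$, and $\Gamma_\rho(\alpha)=e^{(1-1/\rho)\alpha}-1$ for $\rho>1$. Let $L_\rho(\mathbf Q)=\Gamma_\rho(\mathrm{PIE}_\rho(\mathbf Q))$. For a random variable $W\ge0$, define

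$$\Phi_1(W)=\mathbb E\phi(W)-\phi(\mathbb EW),\qquad \Phi_\rho(W)=(\mathbb EW^\rho)^{1/\rho}-\mathbb EW\quad(\rho>1),$$

using the essential supremum when $\rho=\infty$. Then

$$\Gamma_\rho(I_\rho(U;Y))=\sum_y\Phi_\rho\big(\Pr(Y=y\mid U)\big). \tag{3}$$

We apply $\Phi_\rho$ to a vector by choosing a coordinate uniformly. For $f\in\mathbb R_{\ge0}^k$, let

$$J_\rho(f)=\mathbb E_S\,\Phi_\rho(f_S),$$

where $S$ is a uniform $m$-element subset of $\mathcal X$ and $f_S$ is the restriction of $f$ to $S$. We call $\mathbf Q$ *symmetric* if every permutation of its inputs is undone by some permutation of its outputs.

**Proposition 2 (PIE and subsets).** *Every mechanism satisfies $L_\rho(\mathbf Q)\ge\sum_yJ_\rho(\mathbf Q(y|\cdot))$. Equality holds if $\mathbf Q$ is symmetric.*

The second tool is the usual Cauchy–Schwarz argument behind the Cramér–Rao bound.

**Proposition 3 (Unbiased estimation).** *Let $X_1,\dots,X_n$ be independent copies of $X$, and let $s$ be a vector-valued function. Define $\sigma^2$ and $\tau$ by*

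$$\sigma^2=\mathbb E\|s(X)-\mathbb Es(X)\|^2>0,\qquad \tau\sigma^2=\mathbb E\|\mathbb E[s(X)|Y]-\mathbb Es(X)\|^2.$$

*Every unbiased estimator of $\frac1n\sum_is(X_i)$ has mean squared error at least $\frac{\sigma^2}{n}(\frac1\tau-1)$.*

Appendix A proves both propositions.

## 4 Theoretical Analysis

Section 4.1 evaluates the RR and GLH, and Section 4.2 optimizes over all mechanisms. Sections 4.3 and 4.4 treat single symbols and multiple data. Section 4.5 compares the results with [1]. The proofs are collected in Appendix B.

### 4.1 PIE of the RR and GLH

For $\theta\in[0,1]$, put $a=1+(k-1)\theta$, $b=1-\theta$ and $v_\theta=(a,b,\dots,b)\in\mathbb R^k$. Define $C_\rho(\theta)=J_\rho(v_\theta)$. Only subsets containing the first coordinate contribute, so

$$C_1(\theta)=\frac1k\Big[\phi(a)+(m-1)\phi(b)-m\,\phi\Big(\frac{a+(m-1)b}{m}\Big)\Big],$$

$$C_\rho(\theta)=\frac mk\Big[\Big(\frac{a^\rho+(m-1)b^\rho}{m}\Big)^{1/\rho}-\frac{a+(m-1)b}{m}\Big],\qquad C_\infty(\theta)=(m-1)\theta.$$

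In all cases $C_\rho(0)=0$ and $C_\rho(1)=\Gamma_\rho(\ln m)$.

**Theorem 4 (Exact PIE).** *Let $\rho\in[1,\infty]$.*

1. *The $(w,\theta)$-SRR has $L_\rho=wC_\rho(\theta)$. In particular, the $\theta$-RR has $L_\rho=C_\rho(\theta)$.*
2. *The $(g,\theta)$-GLH has $L_\rho=\mathbb E\,\Phi_\rho\big((1-\theta+g\theta B_i)_{i=1}^m\big)$, where the $B_i$ are independent Bernoulli variables with mean $1/g$.*
3. *For the GLH, $\mathrm{PIE}_1\le d(\mu\|1/g)$ with $\mu=\theta+(1-\theta)/g$, and $\mathrm{PIE}_1\to\theta\ln m$ as $g\to\infty$.*

The function $C_1$ is strictly convex and $C_1'(0)=0$, as shown in the proof of Proposition 5. Hence (1) is strict for the RR when $0<\theta<1$, and it is loose by an unbounded factor as $\theta\to0$.

### 4.2 Utility Analysis over All Mechanisms

The loss of the $(w,\theta)$-SRR will depend only on $w\theta^2$, while its privacy cost is $wC_\rho(\theta)$. This leads to the ratio $C_\rho(\theta)/\theta^2$. For $1\le\rho<2$, let $\theta_*$ minimize this ratio on $[0,1]$, with the value at $0$ defined by continuity. For $\rho\ge2$, let $\theta_*=1$. Define

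$$F_\rho(\tau)=\begin{cases}\tau\,C_\rho(\theta_*)/\theta_*^2&(0\le\tau<\theta_*^2),\\ C_\rho(\sqrt\tau)&(\theta_*^2\le\tau\le1).\end{cases}$$

**Proposition 5 (The threshold).**

1. *The point $\theta_*$ is uniquely defined, and $F_\rho$ is continuous, convex and strictly increasing.*
2. *We have $\theta_*=1$ if and only if $\rho\ge\rho_c$, where $\rho_c\in(1,2)$ is given by*
$$m^{1-1/\rho_c}=\frac{k+m}{k+1}.$$
3. *If $\rho=1$ and $n\ge k$, then $\theta_*=\frac{k-2}{k-1}$, which corresponds to $\varepsilon=2\ln(k-1)$. For $k\ge3$, the linear part of $F_1$ has slope $\frac{(k-1)^2}{k(k-2)}\ln(k-1)$.*

For $f\in\mathbb R^k_{\ge0}$ with mean one, let $V(f)=\mathrm{Var}(f)/(k-1)\in[0,1]$. Note that $V(v_\theta)=\theta^2$.

**Theorem 6 (Subset inequality).** *For every $\rho\in[1,\infty]$ and every $f\in\mathbb R^k_{\ge0}$ with mean one,*

$$J_\rho(f)\ge F_\rho(V(f)).$$

*Moreover, for $0\le\tau\le1$,*

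$$\tau\ln(m-1)\le F_1(\tau)\le\tau\ln m. \tag{4}$$

**Theorem 7 (Optimal mechanism).** *Let $n,k\ge2$, $\rho\in[1,\infty]$ and $0<\alpha\le\ln m$. Put $\tau_\alpha=F_\rho^{-1}(\Gamma_\rho(\alpha))$. Over all mechanisms with $\mathrm{PIE}_\rho\le\alpha$ and all unbiased estimators, the minimum total loss is*

$$R^*=\frac{k-1}{kn}\Big(\frac1{\tau_\alpha}-1\Big).$$

*It is attained by the $(w,\theta)$-SRR with $\theta=\max\{\theta_*,\sqrt{\tau_\alpha}\}$ and $w=\tau_\alpha/\theta^2$, together with*

$$\hat{\mathbf p}=\mathbf u+\frac1{nw\theta}\sum_{i:\,Y_i\ne\bot}(\mathbf e_{Y_i}-\mathbf u).$$

For $\alpha\ge\ln m$, no obfuscation is needed. The next theorem removes the unbiasedness assumption for large $n$.

**Theorem 8 (Arbitrary estimators).** *Let $n\to\infty$. The infimum of the total loss over all mechanisms with $\mathrm{PIE}_\rho\le\alpha$ and all estimators is $(1-o(1))R^*$ in each of the following cases.*

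1. *$\rho=1$, the alphabet size $k=k_n$ is arbitrary, and $n^{-o(1)}\le\alpha\le(1-\delta)\ln m$ for a fixed $\delta>0$.*
2. *The order $\rho\in[1,\infty]$, the size $k$ and the budget $\alpha\in(0,\ln k)$ are fixed.*

### 4.3 Utility for a Single Symbol

The utility analysis of [1] is stated for one symbol at a time. Fix $p\in(0,1)$. The *loss at frequency $p$* is the supremum of $\mathbb E(\hat{\mathbf p}(x)-\mathbf p(x))^2$ over symbols $x$ and distributions $q$ with $q(x)=p$, when the data are drawn independently from $q$. The loss formulas of [1] are affine in $\mathbf p(x)$, so they give this quantity on setting $\mathbf p(x)=p$.

Let $R_p^*$ be the infimum of this loss over mechanisms with $\mathrm{PIE}_1\le\alpha$ and unbiased estimators. Writing $\pi=p\mu+(1-p)\nu$, define

$$\Lambda=\sup\Big\{\frac{(\mu-\nu)^2}{\pi(1-\pi)}\ :\ 0<\nu<\mu\le1,\ d(\mu\|\nu)\le\alpha\Big\}.$$

**Theorem 9 (Optimal loss for one symbol).** *For $\alpha>0$ and $1/m<p<1$,*

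$$\Big(1-\frac1m\Big)\Big(1-\frac1{mp}\Big)\frac1\Lambda\ \le\ nR_p^*+p(1-p)\ \le\ \frac1\Lambda.$$

*If $\alpha$ is fixed, $p\to0$ and $mp\to\infty$, then*

$$R_p^*=(1+o(1))\,\frac{p\ln(1/p)}{n\alpha},$$

*and the GLH with $g=\lceil p^{-1}\ln^2(1/p)\rceil$ attains this asymptotic value.*

### 4.4 Composition

Now each user holds an element of $\mathcal X^t$, and the mechanism may act jointly on its coordinates. The collector estimates the $t$ marginal histograms without bias. The loss is the average of the $t$ expected squared errors, maximized over datasets. For $\tau\in(0,1]$, let $\alpha_t(\tau)$ be the infimum of $\mathrm{PIE}_1$ over mechanisms that achieve a loss of at most $\frac{k-1}{kn}(\frac1\tau-1)$.

Let $F^\circ$ be the function $F_1$ computed with $m=k$. Let $G$ be the greatest convex minorant of $\min\{tF^\circ,\ln n\}$ on $[0,1]$. By convexity, $G(\tau)\le\tau\min\{t\ln k,\ln n\}$.

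**Theorem 10 (Optimal composition).** *If $k^t\le n$, then $\alpha_t(\tau)=tF^\circ(\tau)$. For all $n\ge3$ and all $k$, $t$, $\tau$,*

$$\gamma_nG(\tau)\le\alpha_t(\tau)\le G(\tau),$$

*where*

$$\gamma_n=\Big(1+\frac{n}{(n-1)\ln n}\Big)^{-2}\Big(1-\frac{\ln\ln n}{\ln n}\Big)\longrightarrow1.$$

### 4.5 Implications for Privacy and Utility

**Total Loss.** For $\rho=1$, Theorem 7 and (4) give

$$\frac{\ln(m-1)}\alpha-1\le\frac{kn}{k-1}R^*\le\frac{\ln m}\alpha-1.$$

The RR calibrated by (1) therefore exceeds the optimum by a factor of at least $1+(\ln m)/\alpha$. On the other hand, summing (2) over symbols shows that the limiting GLH of [1] is nearly optimal in total loss when $m$ is large. In that regime, the contribution of Theorems 7 and 8 is mainly the converse.

**Hash Size.** By Theorem 4, the bound (1) becomes exact as $g\to\infty$, so (2) is the true limiting loss. By Theorem 9, a finite $g$ tuned to the frequency of interest can be better by an unbounded factor. Thus the monotonicity in $g$ proved in [1] holds when the bound (1) is fixed, but fails when the PIE itself is fixed.

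**Multiple Data.** At accuracy $\tau$, the composition bounds of [1] are at least $t\tau\ln m$. A user who tosses one coin and releases all of her data or none needs at most $\tau\ln n$. The saving comes from sharing the coin across the data.

**Higher Orders.** For $\rho\ge\rho_c$, it is optimal to send the raw datum with probability $\Gamma_\rho(\alpha)/(m^{1-1/\rho}-1)$. Hence even $\rho=\infty$ allows a random fraction of users to be fully exposed.

For uniform $U$, the optimal probability of re-identification from one report is $e^{I_\infty(U;Y)}/n$. By Theorem 7, an unbiased protocol with total loss $\frac{k-1}{kn}(\frac1\tau-1)$ allows re-identification with probability at least $(1+(m-1)\tau)/n$ for some data distribution. Plain sampling attains this value.

## 5 Numerical Evaluation

We evaluate the formulas at the parameters of the location dataset in [1], namely $n=1370637$ and $k=10500393$. The table gives the PIE of the RR in bits.

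| $\varepsilon$ | Bound (1) | Exact value (Theorem 4) |
|---|---|---|
| $0.1$ | $2.0\times10^{-7}$ | $7.3\times10^{-10}$ |
| $1$ | $3.3\times10^{-6}$ | $1.4\times10^{-7}$ |
| $10$ | $0.043$ | $0.027$ |

For $\alpha=0.1$ nats and $p=0.01$, the loss (2) is $1.40/n$. The GLH with $g=40000$ and $\mu=0.0179$ meets the same budget and has loss $0.63/n$. The critical order is $\rho_c\approx1.009$.

## 6 Conclusion

We determined the exact trade-off between PIE privacy and the total loss of unbiased distribution estimation at every order. For the original PIE, we also obtained asymptotically sharp results for biased estimators, single symbols and multiple data. We have not determined the minimax loss of biased estimators when $\rho>1$ and $k$ grows with $n$, or the optimal composition rule for $\rho>1$.

## References

[1] T. Murakami and K. Takahashi. Toward evaluating re-identification risks in the local privacy model. *Transactions on Data Privacy*, 14, 2021. arXiv:2010.08238.

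[2] H. H. Arcolezi, S. Gambs, J.-F. Couchot, and C. Palamidessi. On the risks of collecting multidimensional data under local differential privacy. *PVLDB*, 16(5), 2023.

[3] S. Asoodeh and H. Zhang. Contraction of locally differentially private mechanisms. *IEEE J. Sel. Areas Inf. Theory*, 5, 2024.

[4] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

[5] D. W. Berry and B. C. Sanders. Bounds on general entropy measures. *J. Phys. A*, 36, 2003.

[6] A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.

[7] V. Cîrtoaje. The equal variable method. *J. Inequal. Pure Appl. Math.*, 8(1), 2007.

[8] P. Cuff and L. Yu. Differential privacy as a mutual information constraint. In *Proc. CCS*, 2016.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

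[10] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, and N. Bielova. Beyond epsilon: a principled QIF framework for local differential privacy. arXiv:2605.26465, 2026.

[11] Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Comm. Math. Phys.*, 404, 2023.

[12] P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory*, 47(7), 2001.

[13] P. Harremoës and I. Vajda. On pairs of $f$-divergences and their joint range. *IEEE Trans. Inf. Theory*, 57(6), 2011.

[14] I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 66(3), 2020.

[15] P. Kairouz, K. Bonawitz, and D. Ramage. Discrete distribution estimation under local privacy. In *Proc. ICML*, 2016.

[16] S.-H. Nam, V. Y. F. Tan, and S.-H. Lee. Optimal private discrete distribution estimation with one-bit communication. arXiv:2310.11005, 2023.

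[17] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

[18] A. Shvets. The critical Rényi order for sharp minimax channel design. arXiv:2603.21197, 2026.

[19] S. Verdú. $\alpha$-mutual information. In *Proc. ITA*, 2015.

[20] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *Proc. USENIX Security*, 2017.

[21] M. Ye and A. Barg. Asymptotically optimal private estimation under mean square loss. arXiv:1708.00059, 2017.

## A Proofs of Statements in Section 3

**Proof of Proposition 2 (PIE and subsets).** Fix $S$. Let $U$ be uniform on $m$ users who hold the distinct elements of $S$. By (3),

$$L_\rho(\mathbf Q)\ge\sum_y\Phi_\rho(\mathbf Q(y|\cdot)_S).$$

Averaging over $S$ gives the inequality.

On a fixed probability space, $\Phi_\rho$ is convex. For fixed $p_U$, the sum (3) is therefore maximized when $X$ is a function of $U$. It then equals $\sum_y\Phi_\rho(\mathbf Q(y|X))$, where $X$ is supported in some $m$-element set $S$. This expression is concave in the law of $X$. If $\mathbf Q$ is symmetric, it is also invariant under permutations of $\mathcal X$. It is then maximized by the uniform law on $S$, and the maximum does not depend on $S$. ∎

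**Proof of Proposition 3 (Unbiased estimation).** Subtract $\mathbb Es(X)$ from the target and from the estimator, and call the results $Z$ and $\hat Z$. Independence gives

$$\mathbb E\|Z\|^2=\sigma^2/n,\qquad \mathbb E\|\mathbb E[Z|Y_{1:n}]\|^2=\tau\sigma^2/n.$$

Let $R$ be the mean squared error. Since $\mathbb E[\hat Z|X_{1:n}]=Z$, we have $\mathbb E\|\hat Z\|^2=\sigma^2/n+R$ and

$$\frac{\sigma^2}n=\mathbb E\langle\hat Z,Z\rangle=\mathbb E\langle\hat Z,\mathbb E[Z|Y_{1:n}]\rangle\le\sqrt{\Big(\frac{\sigma^2}n+R\Big)\frac{\tau\sigma^2}n}.$$

Rearranging proves the claim. ∎

## B Proofs of Statements in Section 4

**Proof of Theorem 4 (Exact PIE).** Both mechanisms are symmetric, so Proposition 2 holds with equality. Also, $\Phi_\rho$ is positively homogeneous and vanishes on constants.

The SRR has one constant column and $k$ columns that are permutations of $(w/k)v_\theta$. This proves part 1.

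For the GLH,

$$\mathbf Q((h,y)|x)=\frac{\Pr(h)}g\big(1-\theta+g\theta\,\mathbf 1\{h(x)=y\}\big).$$

For fixed $y$ and random $h$, the indicators are independent with mean $1/g$. This proves part 2. The case $\rho=\infty$, $m=k$ corresponds to the attack success rate computed in [10].

Every row of the GLH has divergence $d(\mu\|1/g)$ from the uniform law on pairs $(h,y)$. This bounds $I(X;Y)$, and hence $I(U;Y)$. Keeping only the event that exactly one $B_i$ equals one gives

$$L_1\ge m\Big(1-\frac1g\Big)^{m-1}\Phi_1\Big(\mu,\frac{1-\theta}g,\dots,\frac{1-\theta}g\Big)\longrightarrow m\,\Phi_1(\theta,0,\dots,0)=\theta\ln m.$$

Together with (1), this proves part 3. ∎

**Proof of Proposition 5 (The threshold).** Since $1<\frac{k+m}{k+1}\le\frac{2m}{m+1}<\sqrt m$, we have $1<\rho_c<2$. For $\rho\ge2$, the function $F_\rho$ is linear with positive slope, and the claims hold. Assume $1\le\rho<2$ and write $C=C_\rho$. The formula for $C$ is smooth and nonnegative on a two-sided neighborhood of $0$, so $C(0)=C'(0)=0$.

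*Step 1: the sign of $C'''$.* Let $r=a/b\in[1,\infty)$. Then $b=k/(r+k-1)$ and $dr/d\theta=k/b^2$. With $h(r)=\Phi_\rho(r,1,\dots,1)$ on $m$ coordinates, we have $C=\frac mk\,b\,h(r)$. Hence $C''=mk\,h''(r)/b^3$, which is a positive constant times

$$(r+k-1)^3\,r^{\rho-2}\,(r^\rho+m-1)^{1/\rho-2}.$$

This formula includes $\rho=1$. Put $s=r^\rho/(m-1)$ and $c=(2-\rho)/(\rho+1)\in(0,\frac12]$. Then

$$\frac{d\ln C''}{d\ln r}=(\rho+1)\Big[\frac{(1+c)r}{r+k-1}-\frac{s+c}{s+1}\Big].$$

It follows that $C'''$ has the sign of $\kappa-(k-1)$, where $\kappa=r(cs+1)/(s+c)$.

The variable $s$ starts at $1/(m-1)\le1$. While $s\le1$,

$$\kappa\le r/s=(m-1)r^{1-\rho}\le k-1.$$

For $s\ge1$, the derivative

$$\frac{d\ln\kappa}{d\ln s}=\frac1\rho-\frac{1-c^2}{1+c^2+c(s+1/s)}$$

increases to $1/\rho$. On this range, $\ln\kappa$ is therefore convex in $\ln s$, starts at or below $\ln(k-1)$, and tends to infinity. So there is $\theta_0\in[0,1)$ with $C'''\le0$ on $(0,\theta_0)$ and $C'''>0$ on $(\theta_0,1)$. By analyticity, the zeros of $C'''$ are isolated.

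*Step 2: convexity.* Let $D_1=\theta C''-C'$ and $D_0=\theta C'-2C$. Both vanish at $0$, and

$$D_1'=\theta C''',\qquad D_0'=D_1,\qquad (C/\theta^2)'=D_0/\theta^3.$$

By Step 1, $D_1$ is first negative and then positive on $(0,1)$, where either interval may be empty. The same then holds for $D_0$. Hence $C/\theta^2$ has a unique minimizer $\theta_*$, and any zero of $D_0$ in $(0,1)$ equals $\theta_*$.

On $(\theta_*,1)$ we have $D_0>0$, which forces $D_1>0$. With $\tau=\theta^2$, the second derivative of $C(\sqrt\tau)$ is $D_1/(4\theta^3)$, so it is positive there. If $0<\theta_*<1$, the equation $D_0(\theta_*)=0$ says that the two pieces of $F_\rho$ have the same slope where they meet. Thus $F_\rho$ is continuous and convex. It vanishes at $0$ and is positive elsewhere, so it is strictly increasing.

*Step 3: the value of $\theta_*$.* By Step 2, $\theta_*=1$ if and only if $C'(1^-)\le2C(1)$. For $\rho=1$ this fails, because $C'(1^-)=\infty$. For $\rho>1$, put $M=m^{1-1/\rho}$. Then

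$$C(1)=M-1,\qquad C'(1^-)=\frac{M(k-1)-(k-m)}k,$$

and the condition becomes $M(k+1)\ge k+m$.

Finally, let $\rho=1$ and $m=k\ge3$. At $\theta=\frac{k-2}{k-1}$ we have $a=k-1$ and $b=1/(k-1)$. This gives $C=\frac{k-2}k\ln(k-1)$ and $C'=\frac{2(k-1)}k\ln(k-1)$. Hence $D_0=0$, and the slope $C/\theta^2$ is as stated. For $k=2$, the function $C''=1/(1-\theta^2)$ is increasing, so $\theta_*=0$. ∎

**Proof of Theorem 6 (Subset inequality).**

*Step 1: a deformation, for $1\le\rho<2$.* We show that $J_\rho(f)\ge J_\rho(v_\theta)$ whenever $V(f)=\theta^2$. This suffices, since $C_\rho(\theta)\ge F_\rho(\theta^2)$ by the definition of $\theta_*$.

The set of nonnegative vectors with mean one and $V=\theta^2$ is compact. Among the minimizers of $J_\rho$ on it, choose $f$ with the largest $\sum_xf_x^3$. Suppose that $f$ is not a permutation of $v_\theta$. Then it has three coordinates with values $z_1^0<z_2^0\le z_3^0$.

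For small $\eta>0$, the equation $\prod_i(z-z_i^0)=\eta$ has three distinct positive roots $z_1<z_2<z_3$. Two lie in $(z_1^0,z_2^0)$, one lies above $z_3^0$, and they tend to the original values as $\eta\to0$. Replace the three coordinates by these roots. By Vieta's formulas, their sum and their sum of squares are unchanged, while their sum of cubes increases by $3\eta$. We obtain a contradiction once we show that $J_\rho$ is nonincreasing in $\eta$.

We have $dz_i/d\eta=1/\prod_{l\ne i}(z_i-z_l)$. For a concave function $\psi$ on $[z_1,z_3]$, it follows that

$$\sum_i\psi(z_i)\frac{dz_i}{d\eta}\le0, \tag{5}$$

because the left side is a second divided difference of $\psi$.

Group the subsets $S$ by their part $T$ outside the three coordinates, and let $j=m-|T|$. Groups with $j=0$ do not change. We show that the derivative of each other group has the form (5).

*Step 2: the groups for $\rho=1$.* We have

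$$m\Phi_1(f_S)=\sum_{x\in S}\phi(f_x)-\phi\Big(\sum_{x\in S}f_x\Big)+(\ln m)\sum_{x\in S}f_x,$$

and the last term has a constant average over $S$. Put $B=\sum_{x\in T}f_x$ and $R=B+z_1+z_2+z_3$. Both are constant in $\eta$. Up to additive constants, the groups and the corresponding functions $\psi$ are as follows.

| $j$ | Contribution | $\psi(z)$ |
|---|---|---|
| 1 | $\sum_i[\phi(z_i)-\phi(B+z_i)]$ | $\ln z-\ln(B+z)$ |
| 2 | $\sum_i[2\phi(z_i)-\phi(R-z_i)]$ | $2\ln z+\ln(R-z)$ |
| 3 | $\sum_i\phi(z_i)$ | $\ln z$ |

Each $\psi$ is concave, so (5) applies.

*Step 3: the groups for $1<\rho<2$.* The mean of $f_S$ has a constant average over $S$, so only $(\sum_{x\in S}f_x^\rho)^{1/\rho}$ matters. Put $B=\sum_{x\in T}f_x^\rho$ and $R=B+\sum_iz_i^\rho$. In each case below, the partial derivative of the contribution in $z_i$ is $\psi(z_i)$. In defining $\psi$, we freeze $R$ and $\Omega$ at their values for the current $\eta$.

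- For $j=1$, the contribution is $\sum_i(B+z_i^\rho)^{1/\rho}$, and $\psi(z)=z^{\rho-1}(B+z^\rho)^{1/\rho-1}$. The derivative $\psi'(z)=(\rho-1)Bz^{\rho-2}(B+z^\rho)^{1/\rho-2}$ is nonincreasing.
- For $j=2$, the contribution is $\sum_{i<l}(B+z_i^\rho+z_l^\rho)^{1/\rho}$. Put $\omega(z)=(R-z^\rho)^{1/\rho-1}$ and $\Omega=\sum_i\omega(z_i)$. Then $\psi(z)=z^{\rho-1}(\Omega-\omega(z))$. On $[z_1,z_3]$, the function $\omega$ is positive, increasing and convex, so $\Omega-\omega$ is positive, decreasing and concave. The factor $z^{\rho-1}$ is positive, increasing and concave. All three terms in the product rule for $\psi''$ are therefore nonpositive.
- For $j=3$, the contribution is $R^{1/\rho}$, and $\psi(z)=R^{1/\rho-1}z^{\rho-1}$.

Each $\psi$ is concave. This proves the inequality for $1\le\rho<2$.

*Step 4: an averaging argument.* Suppose that $c\ge0$ and

$$\Phi_\rho(v)\ge\frac{c\,\mathrm{Var}(v)}{m-1}\quad\text{for all }v\in\mathbb R_{\ge0}^m\text{ with mean one.} \tag{6}$$

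The mean of $f_S$ is at most $k/m$. By homogeneity, $\Phi_\rho(f_S)\ge\frac{c}{m-1}\cdot\frac mk\mathrm{Var}(f_S)$. Sampling without replacement gives $\mathbb E_S\mathrm{Var}(f_S)=\frac{m-1}m\,kV(f)$. Thus (6) implies $J_\rho(f)\ge cV(f)$.

*Step 5: the case $\rho\ge2$.* Let $v\in\mathbb R^m_{\ge0}$ have mean one, and put $y=\mathbb Ev^2\in[1,m]$. Jensen's inequality with weights $v_i/m$ gives $\mathbb Ev^\rho\ge y^{\rho-1}$. By concavity of $y^{1-1/\rho}$ on $[1,m]$,

$$\Phi_\rho(v)\ge y^{1-1/\rho}-1\ge(m^{1-1/\rho}-1)\frac{y-1}{m-1}.$$

The case $\rho=\infty$ follows by taking a limit. This is (6) with $c=C_\rho(1)$, so $J_\rho(f)\ge F_\rho(V(f))$.

*Step 6: proof of (4).* The upper bound follows from convexity and $F_1(1)=\ln m$. The lower bound is trivial for $m=2$. For $m\ge3$, apply the inequality just proved on an alphabet of size $m$. By Proposition 5, the corresponding function $F_1$ is convex with initial slope at least $\ln(m-1)$. Thus (6) holds with $c=\ln(m-1)$. Step 4 with $f=v_\theta$ gives $C_1(\theta)\ge\theta^2\ln(m-1)$, and the bound on $F_1$ follows from its definition. ∎

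**Proof of Theorem 7 (Optimal mechanism).**

*Converse.* Discard the zero columns of $\mathbf Q$, and put

$$w_y=\frac1k\sum_x\mathbf Q(y|x),\qquad f_y=\frac{\mathbf Q(y|\cdot)}{w_y},\qquad \tau_{\mathbf Q}=\sum_yw_yV(f_y).$$

The weights $w_y$ sum to one. Proposition 2, Theorem 6 and Jensen's inequality give

$$\Gamma_\rho(\alpha)\ge\sum_yw_yJ_\rho(f_y)\ge F_\rho(\tau_{\mathbf Q}). \tag{7}$$

Hence $\tau_{\mathbf Q}\le\tau_\alpha$. If $X$ is uniform, its posterior given $Y=y$ is $f_y/k$, so

$$\mathbb E\|\mathbb E[\mathbf e_X|Y]-\mathbf u\|^2=(1-1/k)\,\tau_{\mathbf Q}. \tag{8}$$

Apply Proposition 3 with $s(x)=\mathbf e_x$ and $\sigma^2=1-1/k$. The loss averaged over uniform datasets is at least $R^*$, and hence so is the maximum loss.

*Achievability.* We treat a slightly more general mechanism for later use. A user draws $\Theta\in[0,1]$ independently of her datum, discloses it, and releases the output $Y$ of the $\Theta$-RR. Let $\tau=\mathbb E\Theta^2>0$. Given $X=x$, the vector $\Theta(\mathbf e_Y-\mathbf u)/\tau$ has mean $\mathbf e_x-\mathbf u$ and expected squared norm $(1-1/k)/\tau$. Average these vectors over the users and add $\mathbf u$. The result is unbiased, and on every dataset its loss is

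$$\frac{k-1}{kn}\Big(\frac1\tau-1\Big). \tag{9}$$

The stated estimator is the case $\Theta\in\{0,\theta\}$ with $\Pr(\Theta=\theta)=w$, so that $\tau=w\theta^2=\tau_\alpha$. By Theorem 4, the stated SRR has $L_\rho=wC_\rho(\theta)=F_\rho(\tau_\alpha)=\Gamma_\rho(\alpha)$. ∎

**Proof of Theorem 8 (Arbitrary estimators).** Theorem 7 gives the upper bound. The lower bound is a Dirichlet version of the van Trees argument [9].

Restrict the data to $\ell$ symbols, where $2\le\ell\le m$, and drop the other coordinates of $\hat{\mathbf p}$. In this proof, $\mathbf u$ is uniform on these symbols. Let $\tau'$ be the value of $\tau_\alpha$ for an alphabet of size $\ell$, with $\tau'=1$ if $\alpha\ge\ln\ell$. By (7), the restricted mechanism has $\tau_{\mathbf Q}\le\tau'$.

*Step 1: a Bayes bound.* Draw $q$ from the Dirichlet law with all $\ell$ parameters equal to $A/\ell$, and draw the data independently from $q$. Let $R$ be the average loss of $\hat{\mathbf p}$. Put

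$$v=\mathbb E(1-\|q\|^2)=\Big(1-\frac1\ell\Big)\frac A{A+1},\qquad\text{so that}\qquad\mathbb E\|q-\mathbf u\|^2=\frac vA.$$

Define

$$\bar q=\frac{n\mathbf p+A\mathbf u}{n+A},\qquad\hat q=\frac{n\hat{\mathbf p}+A\mathbf u}{n+A},\qquad T=(n+A)(\bar q-q)=n(\mathbf p-q)+A(\mathbf u-q).$$

Then $\bar q=\mathbb E[q|X_{1:n},Y_{1:n}]$ and $\mathbb E\|T\|^2=(n+A)v$. By orthogonality,

$$\mathbb E\|\hat q-q\|^2=\frac v{n+A}+\frac{n^2R}{(n+A)^2},\qquad\mathbb E\langle\hat q-q,T\rangle=v.$$

In the second identity we may replace $T$ by $T'=\mathbb E[T|q,Y_{1:n}]$. Conditional independence given $q$ yields

$$\mathbb E\|T'\|^2=n\Delta+Av,\qquad \Delta=\mathbb E\|\mathbb E[\mathbf e_{X_1}|q,Y_1]-q\|^2\le v.$$

By Cauchy–Schwarz, $\mathbb E\|\hat q-q\|^2\ge v^2/(n\Delta+Av)$. Solving for $R$ and using $n+A\ge n$ gives

$$R\ge\frac{v(v-\Delta)}{n\Delta+Av}.$$

*Step 2: bounding $\Delta$.* The difference $v-\Delta$ is the average over $q$ of the least mean squared error in estimating $\mathbf e_X$ from $Y$ under the prior $q$. We have $q\ge(\ell\min_xq_x)\mathbf u$ coordinatewise, so this error is at least $\ell\min_xq_x$ times the error under $\mathbf u$. Put $\xi=1-\mathbb E[\ell\min_xq_x]$. By (8),

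$$v-\Delta\ge(1-\xi)(1-1/\ell)(1-\tau'),\qquad\text{and hence}\qquad\Delta\le(1-1/\ell)(\tau'+\xi).$$

Consequently,

$$R\ge\frac A{A+1}\cdot\frac{(1-\xi)(1-1/\ell)(1-\tau')}{n(\tau'+\xi)+A}. \tag{10}$$

To bound $\xi$, write $q_x=Z_x/\sum_{x'}Z_{x'}$ with independent Gamma variables of shape $a_0=A/\ell$. Since $q$ is independent of their sum, $\xi=\mathbb E\max_x(a_0-Z_x)/a_0$. For $s\ge0$,

$$\mathbb Ee^{s(a_0-Z_x)}=e^{sa_0}(1+s)^{-a_0}\le e^{a_0s^2/2}.$$

The standard maximal inequality gives $\xi\le\sqrt{2(\ln\ell)/a_0}$.

*Step 3: parameters.* In case 2, take $\ell=k$ and $A=\sqrt n$ in (10).

In case 1, put $\eta=\min\{\alpha,1\}/\ln n$, so that $\eta\to0$ and $\eta=n^{-o(1)}$. Take $a_0=\eta^{-4}$ and $\ell=\min\{k,\lfloor n\eta^6\rfloor\}$. Then $A\to\infty$, $A\le n\eta^2$ and $\xi\le\sqrt2\,\eta^{3/2}$, while $\tau'\ge\eta$ by (4). Thus (10) gives

$$R\ge(1-o(1))\,\frac{1-1/\ell}{n}\Big(\frac1{\tau'}-1\Big).$$

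If $\ell=k$, this is the claim. Otherwise $\ell=n^{1-o(1)}$ and $\ell\le m\le n$. Then $1/\ell\to0$, and (4) together with $\alpha\le(1-\delta)\ln m$ gives

$$\frac1{\tau'}-1\ge\frac{\ln(\ell-1)}\alpha-1\ge(1-o(1))\Big(\frac{\ln m}\alpha-1\Big)\ge(1-o(1))\Big(\frac1{\tau_\alpha}-1\Big).\qquad∎$$

**Proof of Theorem 9 (Optimal loss for one symbol).**

*Step 1: the upper bound.* Every row of the $(\mu,\nu)$-UE has divergence $d(\mu\|\nu)$ from the product of Bernoulli$(\nu)$ laws. Hence $\mathrm{PIE}_1\le d(\mu\|\nu)$. Estimate $\mathbf p(x)$ by averaging the bits for $x$, subtracting $\nu$, and dividing by $\mu-\nu$. This estimator is unbiased, and $n$ times its loss at frequency $p$ is

$$\frac{p\mu(1-\mu)+(1-p)\nu(1-\nu)}{(\mu-\nu)^2}=\frac{\pi(1-\pi)}{(\mu-\nu)^2}-p(1-p). \tag{11}$$

Optimizing over $(\mu,\nu)$ proves the upper bound.

*Step 2: a moment problem.* Let $\chi(z)=(z-1)^2/(1-p+pz)$. We claim that

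$$0\le W\le m,\quad\mathbb EW=1,\quad\mathbb E\phi(W)\le\alpha\quad\Longrightarrow\quad\mathbb E\chi(W)\le\Lambda. \tag{12}$$

This is a joint range problem in the sense of [13]. We show directly that two values suffice.

By compactness, an optimal law exists. The optimal value is a concave function of the right sides of the two moment constraints. It is finite near $(1,\alpha)$ and nondecreasing in the second argument. It therefore has a supergradient $(\zeta,\lambda)$ at $(1,\alpha)$ with $\lambda\ge0$. An optimal law is supported on the maximizers over $[0,m]$ of

$$H(z)=\chi(z)-\lambda\phi(z)-\zeta z.$$

The second derivative $H''(z)=2(1-p+pz)^{-3}-\lambda/z$ has the sign of $2z-\lambda(1-p+pz)^3$, a nonzero polynomial that is concave on $z\ge0$.

Suppose that $z_1<z_2<z_3$ are maximizers. If $H$ were concave between two of them, it would be constant there, which is impossible. So $H''$ is positive somewhere in each of $(z_1,z_2)$ and $(z_2,z_3)$. Concavity of the polynomial then gives $H''(z_2)>0$, a contradiction.

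An optimal $W$ is therefore constant, or takes the value $\mu/\nu$ with probability $\nu$ and the value $(1-\mu)/(1-\nu)$ otherwise, where $0<\nu<\mu\le1$. In the latter case, $\mathbb E\phi(W)=d(\mu\|\nu)$ and $\mathbb E\chi(W)=(\mu-\nu)^2/(\pi(1-\pi))$. This proves (12).

*Step 3: the lower bound.* Fix an $m$-element set $S$, and put $w_y=\frac1m\sum_{x\in S}\mathbf Q(y|x)$. For $X$ uniform on $S$, we have $I(X;Y)\le\alpha$. Hence there is $x\in S$ such that $W=\mathbf Q(Y|x)/w_Y$, with $Y\sim w$, satisfies the hypotheses of (12).

Let $p'=(p-1/m)/(1-1/m)\in(0,p)$. Let $q$ be the mixture of the point mass at $x$, with weight $p'$, and the uniform law on $S$. Then $q(x)=p$. Under $q$, the output has density $1-p'+p'W$ with respect to $w$, and the posterior probability of $x$ is $pW/(1-p'+p'W)$. The variance of this posterior probability is

$$p^2(1-p')^2\,\mathbb E_w\frac{(W-1)^2}{1-p'+p'W}\le p^2(1-p')^2\,\frac p{p'}\,\Lambda.$$

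Here we used (12) and $1-p'+p'W\ge\frac{p'}p(1-p+pW)$. Apply Proposition 3 to the indicator of $x$, for which $\sigma^2=p(1-p)$. It gives

$$nR_p^*+p(1-p)\ge\Big(\frac{1-p}{1-p'}\Big)^2\frac{p'}{p\Lambda}=\Big(1-\frac1m\Big)\Big(1-\frac1{mp}\Big)\frac1\Lambda.$$

*Step 4: asymptotics.* Fix $\delta\in(0,1)$, and put $z_0=p^{-1+\delta}$ and $\phi_0(z)=\phi(z)-z+1$.

- For $z\ge z_0$, we have $\chi(z)\le z/p$ and $\phi_0(z)\ge z(\ln z_0-1)$.
- For $z\le z_0$, we have $\chi(z)\le(z-1)^2/(1-p)$ and $\phi_0(z)\ge(z-1)^2/(2z_0)$.

For small $p$, it follows that $\chi\le\phi_0/(p(\ln z_0-1))$ on $[0,\infty)$. Hence $\Lambda\le\alpha/(p(\ln z_0-1))$. Since $\delta$ is arbitrary, Step 3 gives $nR_p^*\ge(1-o(1))\,p\ln(1/p)/\alpha$.

For the GLH with the stated $g$, choose $\theta$ so that $\mu=\alpha/\ln g$. This value lies in $(1/g,1)$ for small $p$. By Theorem 4,

$$\mathrm{PIE}_1\le d(\mu\|1/g)\le\mu\ln g=\alpha.$$

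The indicator that the reported value equals $h(x)$ has mean $\mu$ if the datum is $x$, and mean $\nu=1/g$ otherwise. So (11) applies. Since $\nu=o(p\mu)$, its value is at most

$$\frac{p\mu+\nu}{(\mu-\nu)^2}=(1+o(1))\frac p\mu=(1+o(1))\frac{p\ln(1/p)}\alpha.\qquad∎$$

**Proof of Theorem 10 (Optimal composition).**

*Step 1: the upper bound.* There is a random variable $\tilde\tau\in[0,1]$, taking at most two values, with

$$\mathbb E\tilde\tau=\tau,\qquad\mathbb E\min\{tF^\circ(\tilde\tau),\ln n\}=G(\tau).$$

A user draws $\tilde\tau$ and discloses it. To each coordinate she independently applies the SRR that has $w\theta^2=\tilde\tau$ and is optimal for $m=k$. If $\tilde\tau=0$, she sends nothing.

By Theorem 4 with $m=k$, this SRR has capacity $F^\circ(\tilde\tau)$. Given $\tilde\tau$, the information about $U$ is at most $tF^\circ(\tilde\tau)$ and at most $\ln n$. Hence $\mathrm{PIE}_1\le G(\tau)$. Each coordinate passes through an RR whose disclosed parameter has second moment $\tau$, so (9) gives the required loss.

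*Step 2: product alphabets.* Let $X$ be uniform on $\mathcal X^t$, and take densities with respect to this law. For a density $f$ with marginal densities $f^{(1)},\dots,f^{(t)}$, put $\bar V(f)=\frac1t\sum_jV(f^{(j)})$. This functional is convex and takes values in $[0,1]$. Subadditivity of entropy, Theorem 6 with $m=k$, and Jensen's inequality give

$$\mathbb E\phi(f)\ge\sum_j\mathbb E\phi(f^{(j)})\ge tF^\circ(\bar V(f))\ge G(\bar V(f)). \tag{13}$$

Write $\mathbf Q(y|\cdot)=w_yf_y$ with $f_y$ a density, and put $\bar\tau=\sum_yw_y\bar V(f_y)$. Apply Proposition 3 and (8) to each coordinate, and use the convexity of $1/z$. The loss is then at least $\frac{k-1}{kn}(1/\bar\tau-1)$, so the required accuracy forces $\bar\tau\ge\tau$.

If $k^t\le n$, we may take $U=X$. Then

$$\mathrm{PIE}_1\ge\sum_yw_y\mathbb E\phi(f_y)\ge tF^\circ(\tau).$$

Together with Step 1, this proves the first statement.

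*Step 3: general $n$.* As in random coding, assign independent uniform values $\xi_1,\dots,\xi_n\in\mathcal X^t$ to the users, and let $U$ be uniform. Average $I(U;Y)$ over the assignment and apply Jensen's inequality to $\xi_2,\dots,\xi_n$. This gives

$$\mathrm{PIE}_1\ge\sum_yw_y\,\mathbb E\Big[f_y(\xi_1)\ln\frac{nf_y(\xi_1)}{\sum_if_y(\xi_i)}\Big]\ge\sum_yw_y\,\mathbb E\Psi(f_y),$$

where

$$\Psi(z)=z\ln\frac{nz}{z+n-1}-\Big(1-\frac1n\Big)(z-1).$$

The linear term has expectation zero. We have $\Psi(1)=\Psi'(1)=0$ and $\Psi''(z)=\frac{(n-1)^2}{z(z+n-1)^2}$.

Put $B=n/\ln n\in(1,n)$ and $\gamma=(\frac{n-1}{n-1+B})^2$, so that $\gamma_n=\gamma\ln B/\ln n$. Then $\Psi''(z)\ge\gamma\,\mathbf 1\{z\le B\}/z$. Integrating twice from $1$ gives

$$\Psi(z)\ge\gamma\big[\phi_0(\min\{z,B\})+(z-B)_+\ln B\big],\qquad\phi_0(z)=\phi(z)-z+1\ge0.$$

For a density $f$, write $\min\{f,B\}=\beta f_0$, where $f_0$ is a density and $0<\beta\le1$. Then

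$$\mathbb E(f-B)_+=1-\beta,\qquad \mathbb E\phi_0(\beta f_0)=\beta\,\mathbb E\phi(f_0)+\phi_0(\beta).$$

Convexity of $\bar V$ gives $\bar V(f)\le\beta\bar V(f_0)+1-\beta$. The function $G$ is convex and nondecreasing, with $G(1)\le\ln n$. By (13),

$$\mathbb E\Psi(f)\ge\gamma_n\big[\beta G(\bar V(f_0))+(1-\beta)G(1)\big]\ge\gamma_nG(\bar V(f)).$$

Averaging over $y$ yields $\mathrm{PIE}_1\ge\gamma_nG(\bar\tau)\ge\gamma_nG(\tau)$. ∎
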